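\documentclass[]{article}

\usepackage{amsmath,amssymb,times}

\newcommand{\Z}{\mathbb Z}
\newcommand{\zn}{\mathbb Z_n}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\p}{\mathfrak p}
\newcommand{\q}{\mathfrak q}
\DeclareMathOperator{\den}{den}

\newtheorem{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\em Proof.} }{\hfill$\square$\par\medskip}

\title{On the denominators of rational spectral units\\ between homometric sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two homometric subsets of $\zn$ are connected by a rational spectral unit, whose denominator divides $n$ if the unit has finite order. We determine, up to a factor $e^{O(n)}$, how large the least possible denominator can be in general. The answer is $n^{n/2}$, and as $n\to\infty$ this is what almost every subset needs in order to reach its own inversion. If the target may be translated and inverted freely, the answer is $n^{n/4}$. Both lower bounds survive the removal of all prime factors up to $\exp(n^{1/50})$, so for large $n$ no product of units with small denominators connects these pairs.
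\end{abstract}

\section{Introduction}

We identify a vector $a=(a_0,\dots,a_{n-1})$ with the polynomial $a(x)=\sum a_ix^i$ modulo $x^n-1$, and a subset $A$ of $\zn$ with $A(x)=\sum_{i\in A}x^i$. The convolution $\star$ is then the product of polynomials. The Fourier coefficients of $a$, i.e.\ the eigenvalues of its circulant matrix, are the values $a(\alpha)$ on the set $\mu_n$ of $n^{th}$ roots of unity.

Two subsets $A,B$ are {\em homometric} if $|A(\alpha)|=|B(\alpha)|$ on $\mu_n$. This holds in particular if they are {\em congruent}, i.e.\ if $B$ is a translate of $A$ or of its inversion $-A$. A {\em rational spectral unit}, or unit for short, is a vector $u\in\Q^n$ with $|u(\alpha)|=1$ on $\mu_n$. By a theorem of Rosenblatt \cite{Rosenblatt}, $A$ and $B$ are homometric exactly when $B=u\star A$ for some unit $u$.

Amiot \cite{Amiot} classified the units of finite order, and observed that they do not suffice.

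\begin{example}
(From \cite{Amiot}.) In $\Z_{12}$, the unit taking the minor triad $\{0,3,7\}$ to the major triad $\{0,4,7\}$ is
$$\tfrac1{15}(7,4,-2,1,7,4,-2,1,-8,4,-2,1).$$
Its order is infinite.
\end{example}

He suggested that his results might lead to a computation of the units with small denominators, these being the ones met in practice between subsets. We ask how far such a computation would have to go. Let $\den(u)$ be the least positive integer $D$ with $Du\in\Z^n$. It is almost determined by the eigenvalues:

\begin{Prop}\label{den}
Let $u\in\Q^n$. The numbers $\den(u)\,u(\alpha)$, $\alpha\in\mu_n$, are algebraic integers. Conversely, if $D$ is a positive integer and all the $Du(\alpha)$ are algebraic integers, then $\den(u)$ divides $nD$.
\end{Prop}

The first assertion is clear, and the second follows from $nDu_i=\sum_\alpha Du(\alpha)\alpha^{-i}$. In particular the denominator of a unit of finite order divides $n$.

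Units can be multiplied, so a large denominator might still be reached from small ones. To take this into account we also measure denominators without their small prime factors.

\begin{Def}
For a positive integer $D$, let $D^\sharp$ be its largest divisor with no prime factor $\le\exp(n^{1/50})$. For homometric $A,B\subset\zn$, put
$$\delta(A,B)=\min\den(u),\qquad \delta^\sharp(A,B)=\min\den(u)^\sharp,$$
both minima being over all units $u$ with $B=u\star A$.
\end{Def}

We have $\delta^\sharp\le\delta$, and neither changes when $B$ is translated. So the cheapest way from $A$ to the congruence class of $B$ has denominator $\min\{\delta(A,B),\delta(A,-B)\}$. We prove three theorems, the first of which is an easy upper bound.

\begin{Thm}\label{upper}
If $n\ge11$ and $A,B\subset\zn$ are homometric, then
$$\delta(A,B)\le n^2\Bigl(\frac n4\Bigr)^{n/2},\qquad
\min\{\delta(A,B),\delta(A,-B)\}\le n^{3/2}\Bigl(\frac n4\Bigr)^{n/4}.$$
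\end{Thm}

The first bound is nearly attained in the situation of the two triads. Below, $\gamma$ is Euler's constant.

\begin{Thm}\label{inversion}
Let $n\to\infty$.
\begin{itemize}
\item For all but $o(2^n)$ subsets $A$ of $\zn$, both $\delta(A,-A)$ and $\delta^\sharp(A,-A)$ are
$$\Bigl(\frac{n}{4e^\gamma}\Bigr)^{n/2}e^{o(n)}.$$
\item If $n$ is prime, there is a subset $A$ for which both are $(n/4)^{n/2}e^{o(n)}$.
\end{itemize}
\end{Thm}

Phase retrieval is mainly concerned with sets that are not congruent. For these the second bound has the right order.

\begin{Thm}\label{noncongruent}
There is an absolute constant $K$ such that, for every large enough $n$, some homometric subsets $A,B$ of $\zn$ satisfy
$$\delta^\sharp(A,B')\ge n^{n/4}e^{-Kn}\qquad\text{for every $B'$ congruent to $B$.}$$
In particular $A$ and $B$ are not congruent.
\end{Thm}

Thus a list of units which accounts for all homometric subsets, even up to congruence, must go from the denominator $n$ of the finite order case to $n^{n/4}e^{O(n)}$, and it need not go further. Moreover, the inverse $u(x^{-1})$ of a unit has the same denominator as $u$. Hence for large $n$ the pairs of Thms.~\ref{inversion} and \ref{noncongruent} are not connected by any element of the group generated by the units with denominator at most $\exp(n^{1/50})$, a group which contains Amiot's. These lower bounds are asymptotic and say nothing about the small $n$ used in music. In Thm.~\ref{noncongruent} the best exponential factor is left open.

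We know of no earlier estimate for the growth of $\delta$. The closest work concerns the size of eigenvalues and determinants of binary circulant matrices, either random \cite{Meckes,Beker} or extremal \cite{BY}. The determinant bounds the denominator from above only, and the gap can be enormous (Example~\ref{paley}). Our main task is to show that a few random entries prevent almost all cancellation: the eigenvalues become nearly coprime to one another, even those which are Galois conjugates.

\section{Examples}

\begin{example}\label{three}
Take $S=\{0,1,3\}$. For $n=11,13,17,19$ its circulant matrix has determinant $3p$, where $p$ is the prime $23,53,239,457$ respectively. So there is only one unit $u$ taking $S$ to $-S$.

For $\alpha\ne1$, the number $S(\alpha)$ generates a prime ideal of norm $p$ in $\Z[\alpha]$. Since $p$ splits completely, this ideal differs from its complex conjugate, and $p$ divides $\den(u)$. On the other hand $\den(u)$ divides $3p$ by Cramer's rule, and $np$ by Prop.~\ref{den}. Hence $\delta(S,-S)=p$.
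\end{example}

\begin{example}
With the same $S$, consider in $\Z_{19}$ the sets
\begin{align*}
A&=S+4S=\{0,1,3,4,5,7,12,13,15\},\\
B&=S-4S=\{0,1,3,7,8,10,15,16,18\},
\end{align*}
where $4S=\{0,4,12\}$. Then $A(x)=S(x)S(x^4)$ and $B(x)=S(x)S(x^{-4})$. This is the classical way of producing homometric sets, see \cite{RS}. The unit from $A$ to $B$ is $u(x^4)$, and the unit from $A$ to $-B$ is $u(x)$, with $u$ as in Example~\ref{three}. So every set congruent to $B$ requires the denominator $457$. Thm.~\ref{noncongruent} uses this construction with a random $S$.
\end{example}

\begin{example}\label{paley}
Let $n\equiv3\pmod 4$ be prime and let $Q$ be the set of nonzero squares. For $\alpha\neq1$ we have $|Q(\alpha)|^2=(n+1)/4$, so the determinant is $(n/4)^{n/2}e^{o(n)}$. However
$$\frac{Q(\bar\alpha)}{Q(\alpha)}=\frac{Q(\bar\alpha)^2}{(n+1)/4},\qquad\text{whence}\qquad\delta(Q,-Q)\le\frac{n(n+1)}4 .$$
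We shall see that redrawing the first $\lceil n^{1/3}\rceil$ entries of $Q$ at random raises this denominator to $(n/4)^{n/2}e^{o(n)}$, with probability tending to 1.
\end{example}

\section{Proofs}

We write $N$ for the norm down to $\Q$ of a number or of an ideal, $\varphi$ for Euler's function, and $\log^+t=\log\max(1,t)$. Implied constants are absolute.

\subsection{Proof of Thm.~\ref{upper}}

Let $\Pi(A)$ be the product of the nonzero numbers among the $|A(\alpha)|$, $\alpha\in\mu_n$.

\begin{Lemma}\label{product}
If $A,B$ are homometric, then $\delta(A,B)\le n\Pi(A)$ and $\delta(A,B)\,\delta(A,-B)\le n^2\Pi(A)$.
\end{Lemma}

\begin{proof}
Following Rosenblatt, put $u(\alpha)=B(\alpha)/A(\alpha)$ and $u'(\alpha)=B(\bar\alpha)/A(\alpha)$ if $A(\alpha)\ne0$, and $u(\alpha)=u'(\alpha)=1$ otherwise. These rules commute with the Galois action, so they define rational units, which take $A$ to $B$ and to $-B$.

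For each $d\mid n$ choose $\alpha$ of order $d$, and discard $d$ if $A(\alpha)=0$. In $\Z[\alpha]$, let $I_d,I'_d$ be the denominators of the fractional ideals generated by $u(\alpha),u'(\alpha)$. We claim that
$$N(I_d)\,N(I'_d)\le|N(A(\alpha))|.$$
Let $a,a'$ be the valuations of $A(\alpha)$ at a prime $\p$ and at $\bar\p$, and $b,b'$ those of $B(\alpha)$. Homometry gives $a+a'=b+b'$. If $\p=\bar\p$, the four numbers are equal and $\p$ divides neither ideal. Otherwise the exponents of $\p$ and $\bar\p$ add up to $|a-b|$ in $I_d$, and to $|a-b'|$ in $I'_d$. The claim follows from
$$|a-b|+|a-b'|=\max(|a-a'|,|b-b'|)\le a+a'.$$
As $N(I_d)\in I_d$, Prop.~\ref{den} gives $\den(u)\le n\prod_dN(I_d)$, and likewise for $u'$. Finally $\prod_d|N(A(\alpha))|=\Pi(A)$.
\end{proof}

By Parseval's identity, $\sum_{\alpha\ne1}|A(\alpha)|^2=|A|(n-|A|)\le n^2/4$. If $r\ge1$ of these $|A(\alpha)|$ are nonzero, their product is at most $(n^2/4r)^{r/2}$. This increases with $r$ for $r\le n^2/4e$, hence for $r\le n$ when $n\ge11$. Therefore $\Pi(A)\le n(n/4)^{n/2}$, which is also true if $r=0$. The theorem now follows from Lemma~\ref{product}.

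\subsection{Proof of Thm.~\ref{inversion}}

From now on $n$ is large. Let $\Omega$ be the set of $\alpha\in\mu_n$ of order at least $n^{1/3}$. It is stable under the Galois group, and it misses at most $n^{2/3}$ elements of $\mu_n$. We prove a more general statement, which will also serve for Thm.~\ref{noncongruent}.

\begin{Prop}\label{key}
Let $n^{1/3}\le L\le n$ and $f=\sum_{i<n}\varepsilon_ix^i$, where $\varepsilon_0,\dots,\varepsilon_{L-1}$ are independent and uniform in $\{0,1\}$, and the other $\varepsilon_i\in\{0,1\}$ are fixed. With probability $1-o(1)$, uniformly in $L$ and in the fixed coefficients, the following holds.

The polynomial $f$ has no zero in $\Omega$, and if $D$ is a positive integer such that $Df(\bar\alpha)/f(\alpha)$ is an algebraic integer for all $\alpha\in\Omega$, then
$$\log D^\sharp\ \ge\ \sum_{\alpha\in\Omega}\log|f(\alpha)|-\sqrt n\ \ge\ \sum_{\alpha\in\Omega}\log^+|f(\alpha)|-2n^{0.99}.$$
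\end{Prop}

A prime ideal which divides exactly one of the $f(\alpha)$ must divide $D$. We therefore have to bound the common factors of $f(\alpha)$ and $f(\beta)$. The ideals modulo which $\alpha$ satisfies two short relations are dealt with by equidistribution, and all the others at once by a determinant.

\subsubsection{Short relations}

Put
$$m=\lceil n^{1/40}\rceil,\qquad h=8m^2,$$
so that $m^{12}=o(L)$. A polynomial is {\em short} if it has degree less than $m$, coefficients in $\{-1,0,1\}$, and a nonzero constant term. Let $\|g\|$ be the sum of the absolute values of the coefficients of $g$. Recall that $\varphi(k)\ge\sqrt{k/2}$ for all $k$. Every element of $\Omega$ thus has order greater than $2m^2$ and degree greater than $m$.

\begin{Lemma}\label{bezout}
For any short $t_1,t_2$ there is an identity in $\Z[x]$
$$U(x)\,t_1(x)+V(x)\,t_2(x^h)=R\,C(x),$$
where $C$ has degree less than $m$ and is a (possibly empty) product of cyclotomic polynomials $\Phi_k$ with $k<2m^2$, $R$ is a positive integer, and
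$$\deg U\le hm,\qquad \deg V\le m,\qquad R,\ \|U\|,\ \|V\|\le e^{m^5}.$$
\end{Lemma}

\begin{proof}
Let $C$ be the monic gcd of $t_1(x)$ and $t_2(x^h)$. A root $\omega$ of $C$ is a nonzero algebraic integer, with conjugates $\omega_1,\dots,\omega_r$, $r<m$. Each $\omega_i^h$ is a root of $t_2$, so $|\omega_i|^h<2$.

We now use an argument of Dobrowolski \cite{Dobrowolski}. Take a prime $p$ with $4m<p\le8m$. For $1\le j\le r$ we have $jp\le h$, so the integers $\sum_i\omega_i^{j}$ and $\sum_i\omega_i^{jp}$ are less than $2m$ in absolute value. They are congruent modulo $p$, hence equal. By Newton's identities the $\omega_i^p$ are a permutation of the $\omega_i$. So $\omega,\omega^p,\omega^{p^2},\dots$ take finitely many values and $\omega$ is a root of unity. Its order $k$ satisfies $\varphi(k)<m$, whence $k<2m^2$.

The quotients $g_1=t_1/C$ and $g_2=t_2(x^h)/C$ are coprime integer polynomials. If one is constant, it is $\pm1$ and we take $R=1$. Otherwise let $R$ be the absolute value of their resultant. Then $Ug_1+Vg_2=R$, where $\deg U<\deg g_2$, $\deg V<\deg g_1$, and the coefficients of $U,V$ are minors of the Sylvester matrix up to sign. Mignotte's bound \cite{Mignotte}, that $\|g\|\le2^{\deg g}\|t\|$ when $g$ divides $t\neq0$ in $\Z[x]$, shows that all minors, including $R$, are at most
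$(2^mm)^{hm}(2^{hm}m)^m=e^{O(m^4)}$ in absolute value.
\end{proof}

A first consequence is that eigenvalues are seldom small.

\begin{Lemma}\label{small}
There is an absolute constant $c$ such that, for $\alpha\in\Omega$ and $\rho\ge1$,
$$\Pb\bigl(|f(\alpha)|\le\rho\bigr)\le\frac{c\rho}{\sqrt L},\qquad \Pb\bigl(|f(\alpha)|<e^{-m^6}\bigr)\le2^{-m}.$$
\end{Lemma}

\begin{proof}
Erd\H os \cite{Erdos} proved that an open interval of length 1 contains at most $\binom{l}{\lfloor l/2\rfloor}$ of the $2^l$ subset sums of $l$ real numbers of modulus at least 1. For at least half of the $i<L$ the real part of $2\alpha^i$ has modulus at least 1, or else this is true of the imaginary part. This gives the first bound.

Suppose that short $t_1,t_2$ have $|t_1(\alpha)|,|t_2(\alpha^h)|<2e^{-m^6}$. Lemma~\ref{bezout} gives $|C(\alpha)|\le4e^{m^5-m^6}$. But every root of $C$ is a root of unity of order less than $2m^2$, different from $\alpha$, hence at distance at least $n^{-2}$ from it. So $|C(\alpha)|\ge n^{-2m}$, a contradiction.

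Consequently, for one of the two families $(\alpha^j)_{j<m}$ and $(\alpha^{hj})_{j<m}$, the $2^m$ subset sums are at mutual distances at least $2e^{-m^6}$. Once the other coefficients of $f$ are fixed, at most one of these sums gives $|f(\alpha)|<e^{-m^6}$.
\end{proof}

\subsubsection{Exceptional ideals}

Let $\mathcal O=\Z[e^{2i\pi/n}]$. The letter $\q$ denotes a power $\p^\nu$, $\nu\ge1$, of a maximal ideal of $\mathcal O$. We give it the weight $w(\q)=\log N(\p)/\varphi(n)$, so that
\begin{equation}\label{weight}
\sum_{\q\ni z}w(\q)=\frac{\log|N(z)|}{\varphi(n)}\qquad(z\in\mathcal O,\ z\ne0).
\end{equation}
The right side is the mean of $\log|z'|$ over the conjugates $z'$ of $z$.

Call $\q$ {\em $\alpha$-exceptional} if it contains $t_1(\alpha)$ and $t_2(\alpha^h)$ for some short $t_1,t_2$, and {\em $\alpha$-ordinary} otherwise. In the latter case, one of the families $(\alpha^j)_{j<m}$, $(\alpha^{hj})_{j<m}$ has distinct subset sums modulo $\q$. Hence
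\begin{equation}\label{ordinary}
\Pb\Bigl(\sum_{i<hm}\varepsilon_i\alpha^i\equiv z \bmod\q\Bigr)\le2^{-m}\qquad(\q\ \text{$\alpha$-ordinary},\ z\in\mathcal O).
\end{equation}

\begin{Lemma}\label{exceptional}
If $\alpha\in\Omega$ has order $d$, there are finitely many $\alpha$-exceptional $\q$, and
$$\sum_{\q\ \alpha\text{-exceptional}}w(\q)\,\Pb(f(\alpha)\in\q)=O\bigl(m^{14}/\varphi(d)\bigr).$$
\end{Lemma}

\begin{proof}
Being exceptional and containing $f(\alpha)$ depend only on $\q\cap\Z[\alpha]$, which is a power of a prime $\p'$ of $\Z[\alpha]$. The finitely many $\q$ with a given intersection have total weight $\log N(\p')/\varphi(d)$.\footnote{A prime above $\p'$ with ramification index $e_0$ and relative residue degree $f_0$ provides $e_0$ such powers, each of weight $f_0\log N(\p')/\varphi(n)$, and $\sum e_0f_0=\varphi(n)/\varphi(d)$.} So in this proof we take all ideals in $\Z[\alpha]$, and we must show that
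\begin{equation}\label{goal}
\sum_{\q=\p^\nu\text{ exceptional}}\log N(\p)\ \Pb(f(\alpha)\in\q)=O(m^{14}).
\end{equation}
Let $p$ be the rational prime below $\p$, and $r$ the order of $\alpha$ modulo $\p$. We use the standard facts that $r$ is the part of $d$ prime to $p$, that $N(\p)\equiv1\pmod r$, that all primes above $p$ have the same norm, and that $\sum_{\p\mid p}\log N(\p)=\varphi(r)\log p$.

Let $\q=\p^\nu$ be exceptional, with relations $t_1,t_2$, and take $R,C$ from Lemma~\ref{bezout}.\smallskip

{\em Size of $\q$.} As $t_1$ has leading coefficient $\pm1$, the additive group $\Z[\alpha]/\q$ is generated by $1,\alpha,\dots,\alpha^{m-1}$. For $k<2m^2$, the number $\Phi_k(\alpha)$ divides $1-\alpha^k$, which divides $\prod_{0<j<d}(1-\alpha^j)=d$. Since $RC(\alpha)\in\q$, we get $Rd^m\in\q$, and
\begin{equation}\label{size}
N(\q)\le(Rd^m)^m\le e^{m^7}.
\end{equation}
This proves the finiteness.\smallskip

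{\em Equidistribution when $r\ge2m^2$.} We follow Konyagin's method \cite{Konyagin}, see also \cite{BV}. Here $C(\alpha)$ is invertible modulo $\q$. Let $\psi$ be a nontrivial additive character of $\Z[\alpha]/\q$, and write $\psi(\alpha^j)=e^{2i\pi\theta_j}$ with $|\theta_j|\le1/2$. We claim that any $3hm$ consecutive indices include one with $|\theta_j|\ge1/m$.

Suppose this fails for the indices starting at $j_0$. For a polynomial $g=\sum g_jx^j$ put $\langle g\rangle=\sum g_j\theta_{j_0+j}$. If $g$ has degree less than $3hm$ and is of the form $x^lt_1(x)$ or $x^lt_2(x^h)$, then $\langle g\rangle$ is an integer of modulus less than 1, so it is 0. By Lemma~\ref{bezout}, each $Rx^lC$ with $0\le l<m$ is a linear combination of such $g$. Hence $\langle x^lC\rangle=0$, and $\psi$ is trivial on $\alpha^{j_0}C(\alpha)\alpha^l$ for $0\le l<m$. These elements generate the group, a contradiction.

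Since $3hm=24m^3$ and $m^{12}=o(L)$, the claim gives
$$|\E\,\psi(f(\alpha))|=\prod_{j<L}|\cos\pi\theta_j|\le\exp\Bigl(-\sum_{j<L}\theta_j^2\Bigr)\le\exp\Bigl(-\frac{\lfloor L/24m^3\rfloor}{m^2}\Bigr)\le e^{-m^7}.$$
By Fourier inversion and \eqref{size}, $\Pb(f(\alpha)\in\q)\le2/N(\q)$.\smallskip

{\em Summation.} If $r\ge2m^2$, the exceptional powers of all the primes above $p$ contribute to \eqref{goal} at most $2\varphi(r)\log p/(N(\p)-1)$. There are three cases.
\begin{itemize}
\item $p\nmid d$. Then $r=d$ and $N(\p)=1+jd$, where $j$ determines $p$. If $p$ contributes at all, then $j,p\le e^{m^7}$ by \eqref{size}, and it contributes at most $2m^7/j$. The total is $O(m^{14})$.
\item $p\mid d$ and $r\ge2m^2$. The contribution is at most $2\log p$, and the total is at most $2\log n$.
\item $p\mid d$ and $r<2m^2$. There are fewer than $2m^2$ primes above $p$, and by \eqref{size} the powers of each contribute at most $m^7$. The total is $O(m^9\log n)$.
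\end{itemize}
This proves \eqref{goal}.
\end{proof}

\subsubsection{Ordinary ideals}

Fix two distinct elements $\alpha,\beta$ of $\Omega$. We need the following to ensure that a determinant does not vanish.

\begin{Lemma}\label{curve}
Let $g$ be an integer polynomial in which $2m$ consecutive coefficients are independent and uniform in $\{0,1\}$, the others being fixed. For every nonzero complex polynomial $F$ in two variables, of degree at most $k$,
$$\Pb\bigl(F(g(\alpha),g(\beta))=0\bigr)\le2k\,2^{-m/2}.$$
\end{Lemma}

\begin{proof}
By factoring $F$ we may assume that it defines an irreducible curve $\Gamma$ of degree $k\geq1$. Split the random coefficients into two blocks of $m$ consecutive ones. As $\alpha$ has degree greater than $m$, we get $(g(\alpha),g(\beta))=Z+Z'$, where $Z,Z'$ are independent and each is uniform on $2^m$ distinct points.

Suppose $k\ge2$. No nonzero translation preserves $\Gamma$, since $\Gamma$ would then contain a line. By B\'ezout's theorem, its translates by two different vectors meet in at most $k^2$ points. If $Z''$ is an independent copy of $Z'$, the Cauchy--Schwarz inequality gives
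$$\Pb(Z+Z'\in\Gamma)^2\le\Pb\bigl(Z\in(\Gamma-Z')\cap(\Gamma-Z'')\bigr)\le(1+k^2)2^{-m}.$$

Suppose $k=1$, and fix $Z'$. The condition prescribes the value of $\lambda g_0(\alpha)+\lambda'g_0(\beta)$, where $(\lambda,\lambda')\ne(0,0)$ and $g_0$ is a uniform $0/1$ polynomial of degree less than $m$. Let $W$ be the space of rational polynomials of degree less than $m$ on which this linear form vanishes. If both $t$ and $xt$ lie in $W$, then $\lambda t(\alpha)=\lambda't(\beta)=0$ because $\alpha\ne\beta$, and so $t=0$. Thus $W\cap xW=0$ and $\dim W\le(m+1)/2$. A translate of $W$ contains at most $2^{\dim W}$ polynomials with coefficients $0,1$, since some $\dim W$ coefficients determine the others. The probability is therefore at most $2^{(1-m)/2}$.
\end{proof}

Let $G(\alpha,\beta)$ be the total weight of the $\alpha$-ordinary $\q$ which contain both $f(\alpha)$ and $f(\beta)$, with the convention that $G(\alpha,\beta)=0$ if $f(\alpha)=0$. By \eqref{weight}, $0\le G(\alpha,\beta)\le\log n$.

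\begin{Lemma}\label{gcd}
$\E\,G(\alpha,\beta)=O(n^{-2}\log n)$.
\end{Lemma}

\begin{proof}
Write $f=f_1+f_2$ with $f_1=\sum_{i<hm}\varepsilon_ix^i$, and put
$$X=(f_2(\alpha),f_2(\beta)),\qquad Y=-(f_1(\alpha),f_1(\beta)).$$
These points of $\mathcal O^2$ are independent, and $X-Y=(f(\alpha),f(\beta))$. Let $s=2n^2$ and $T=2n^4$, so that $s^2=2T$. Take independent copies $X_1,\dots,X_T$ of $X$ and $Y_1,\dots,Y_T$ of $Y$. Let $\Delta$ be the $2T\times2T$ determinant which has one row for each of these points $(z,z')$, with entries $z^a(z')^{b}$, $0\le a,b<s$.

Reveal the rows one by one. If a leading principal minor is nonzero, then the next one is a nonzero polynomial of degree less than $2s$ in the next point. Both $f_1$ and $f_2$ have $2m$ consecutive random coefficients, so Lemma~\ref{curve} gives
$$\Pb(\Delta=0)\le8sT\,2^{-m/2}.$$

Suppose that $\Delta\ne0$. All its conjugates have modulus at most $(2T)!\,n^{4sT}\le n^{6sT}$. Given a prime $\p$, let $\nu_i\geq0$ be the largest integer such that $X_i\equiv Y_j\bmod\p^{\nu_i}$ for some $j$. Subtract the row of that $Y_j$ from the row of $X_i$, for every $i$. This shows that $\Delta\in\p^{\nu_1+\dots+\nu_T}$. By \eqref{weight},
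\begin{equation}\label{sieve}
\sum_\q w(\q)\,\#\{i:\ X_i\equiv Y_j\bmod\q\text{ for some }j\}\le6sT\log n.
\end{equation}

Now let $I_{ij}(\q)$ be 1 if $X_i\equiv Y_j\bmod\q$ and the first coordinate of $X_i-Y_j$ is nonzero, and 0 otherwise. For each $i,j$, the sum of $w(\q)I_{ij}(\q)$ over the $\alpha$-ordinary $\q$ has the distribution of $G(\alpha,\beta)$. Consider
$$\Sigma=\sum_{\q\ \alpha\text{-ordinary}}w(\q)\sum_i\Bigl(\sum_jI_{ij}(\q)-\sum_{j<j'}I_{ij}(\q)I_{ij'}(\q)\Bigr).$$
We always have $\Sigma\le T^2\log n$. The bracket is at most 1, and it is 0 unless $X_i\equiv Y_j\bmod\q$ for some $j$. So \eqref{sieve} gives $\Sigma\le6sT\log n$ when $\Delta\ne0$.

In the other direction, \eqref{ordinary} applied to $Y_{j'}$ gives $\E\,I_{ij}(\q)I_{ij'}(\q)\le2^{-m}\,\E\,I_{ij}(\q)$ for ordinary $\q$. Since $T2^{-m}\le1$, we obtain
$$\tfrac12T^2\,\E\,G(\alpha,\beta)\le\E\,\Sigma\le6sT\log n+T^2\log n\ \Pb(\Delta=0).$$
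The lemma follows, as $s/T=n^{-2}$ and $2^{-m/2}$ decays faster than any power of $n$.
\end{proof}

\subsubsection{Proof of Prop.~\ref{key}}

Each of the following holds with probability $1-o(1)$.

\begin{enumerate}
\item[(a)] {\em $f$ has no zero in $\Omega$, and $\sum_\Omega\log|f(\alpha)|\ge\sum_\Omega\log^+|f(\alpha)|-n^{0.99}$.}

By Lemma~\ref{small}, all the $|f(\alpha)|$ are at least $e^{-m^6}$, except with probability at most $n2^{-m}$. The expected number of those at most 1 is $O(n^{5/6})$. As $m^6n^{5/6}=o(n^{0.99})$, Markov's inequality applies.

\item[(b)] {\em We have}
$$\sum_{\alpha\in\Omega}\ \sum_{\substack{\q\ \alpha\text{-exceptional}\\ f(\alpha)\in\q}}w(\q)+\sum_{\substack{\alpha,\beta\in\Omega\\ \alpha\ne\beta}}G(\alpha,\beta)\le\sqrt n.$$
There are $\varphi(d)$ roots of each order $d\mid n$, and $n$ has $n^{o(1)}$ divisors. So by Lemmas~\ref{exceptional} and \ref{gcd} the left side has expectation at most $m^{14}n^{o(1)}+O(\log n)=n^{0.35+o(1)}$.

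\item[(c)] {\em If $\alpha\in\Omega$ and $\p$ lies above a prime $p\le\exp(n^{1/50})$, then no $\alpha$-ordinary power of $\p$ contains $f(\alpha)$.}

It is enough to consider the ordinary power of $\p$ with the least exponent. There are at most $n^2\exp(n^{1/50})$ pairs $(\alpha,\p)$, and by \eqref{ordinary} each fails with probability at most $2^{-m}$.
\end{enumerate}

Assume (a), (b), (c), and let $D$ be as in the Proposition. The product of the $f(\alpha)$ over $\Omega$ is a nonzero rational integer. By \eqref{weight}, the pairs $(\alpha,\q)$ with $\alpha\in\Omega$ and $f(\alpha)\in\q$ thus have total weight $\sum_\Omega\log|f(\alpha)|$. Call such a pair {\em good} if $\q$ is $\alpha$-ordinary and contains no $f(\beta)$ with $\beta\in\Omega\setminus\{\alpha\}$. By (b), the other pairs weigh at most $\sqrt n$.

Fix a prime $\p$, with valuation $v$, which occurs in some good pair. All good pairs $(\alpha,\p^\nu)$ have the same $\alpha$, namely the only one which maximizes $v(f(\alpha))$. Since $\bar\alpha\in\Omega\setminus\{\alpha\}$, their exponents satisfy
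$$v(f(\bar\alpha))<\nu\le v(f(\alpha)).$$
Their number is therefore at most $v(f(\alpha))-v(f(\bar\alpha))\le v(D)$, and $v(D)=v(D^\sharp)$ by (c). Summing over $\p$ and using \eqref{weight} once more, the good pairs weigh at most $\log D^\sharp$. This is the first inequality of the Proposition, and the second follows from (a).

\begin{remark}
If the circulant matrix $M$ of $f$ is invertible, we may take for $D$ the denominator of $M^{-1}$, which is the last invariant factor in the Smith form of $M$. So with probability $1-o(1)$, either $M$ is singular or this single factor is at least $|\det M|\exp(-O(n^{2/3}\log n))$.
\end{remark}

\subsubsection{End of the proof}

Let $A$ be the set with $A(x)=f(x)$. A unit $u$ taking $A$ to $-A$ has $u(\alpha)=f(\bar\alpha)/f(\alpha)$ whenever $f(\alpha)\ne0$, so Prop.~\ref{key} applies to $D=\den(u)$. Put $H=\sum_\Omega\log^+|f(\alpha)|$, and note that $\log\Pi(A)\le H+n^{2/3}\log n$. Together with Lemma~\ref{product}, this shows that with probability $1-o(1)$
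\begin{equation}\label{sandwich}
H-o(n)\le\log\delta^\sharp(A,-A)\le\log\delta(A,-A)\le H+o(n).
\end{equation}

{\em Almost all subsets.} Take $L=n$, so that $A$ is a uniformly random subset. For $\alpha\ne1$ put
$$Z_\alpha=\frac{2f(\alpha)}{\sqrt n}=\frac1{\sqrt n}\sum_{i<n}(2\varepsilon_i-1)\alpha^i.$$
These are normalized eigenvalues of a circulant matrix with independent uniform signs. By \cite[Thm.~1]{Meckes}, their empirical distribution converges weakly, in probability, to the law of a standard complex Gaussian $Z$. Restricting to $\Omega$ removes only $o(n)$ of them. Since $|Z|^2$ is exponential with mean 1, $\E\log|Z|=-\gamma/2$.

Let $\ell_\alpha=\log^+|f(\alpha)|-\log(\sqrt n/2)=\log\max(|Z_\alpha|,2/\sqrt n)$. For fixed $\tau>0$ and large $n$, the truncation of $\ell_\alpha$ to $[-\tau,\tau]$ is a bounded continuous function of $Z_\alpha$ which does not depend on $n$. The truncation errors are uniformly small. Indeed $\E|Z_\alpha|^2=1$ gives $\E(\ell_\alpha-\tau)^+\le e^{-2\tau}$, and Lemma~\ref{small} gives
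$$\E(-\tau-\ell_\alpha)^+=\int_\tau^{\log(\sqrt n/2)}\Pb(|Z_\alpha|<e^{-t})\,dt\le ce^{-\tau}.$$
Letting $n$ and then $\tau$ tend to infinity, we find that $\frac1n\sum_\Omega\ell_\alpha\to-\gamma/2$ in probability. Hence $H=\frac n2(\log n-\log4-\gamma)+o(n)$ with probability $1-o(1)$, and \eqref{sandwich} gives the first assertion.\medskip

{\em Prime $n$.} Here $\Omega=\mu_n\setminus\{1\}$. The set $Q$ of nonzero squares has $|2Q(\alpha)+1|=\sqrt n$ on $\Omega$, this being a Gauss sum. Take $L=\lceil n^{1/3}\rceil$, and let the fixed coefficients of $f$ be those of $Q$. Whatever the random coefficients are, $|f(\alpha)|=\sqrt n/2+O(n^{1/3})$ on $\Omega$. So $H=\frac n2\log\frac n4+o(n)$, and \eqref{sandwich} gives the second assertion.

\subsection{Proof of Thm.~\ref{noncongruent}}

We apply Prop.~\ref{key} with $L=\lfloor\sqrt n/2\rfloor$ and all fixed coefficients equal to 0. For $\alpha\in\Omega$, Lemma~\ref{small} gives
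$$\E\bigl(\log\sqrt L-\log^+|f(\alpha)|\bigr)^+\le\int_0^{\log\sqrt L}\Pb\bigl(|f(\alpha)|\le e^{-t}\sqrt L\bigr)\,dt\le c.$$
By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{large}
\sum_{\alpha\in\Omega}\log^+|f(\alpha)|\ge|\Omega|\log\sqrt L-2cn=\frac n4\log n-O(n).
\end{equation}
Fix one $f$ which satisfies both \eqref{large} and the conclusion of Prop.~\ref{key}. It is the polynomial of a set $S\subset\{0,\dots,L-1\}$.

For large $n$ the interval $(\sqrt n,2\sqrt n]$ contains at least two primes, and at most one of them divides $n$. Let $b$ be one which does not. The integers $i+bj$ with $0\le i,j<L$ are distinct and lie in $[0,n)$. The $i-bj$ are then distinct modulo $n$ too, since $i-bj\equiv i'-bj'$ means $i+bj'\equiv i'+bj$. So the subsets $A=S+bS$ and $B=S-bS$ of $\zn$ satisfy
$$A(\alpha)=f(\alpha)f(\alpha^b),\qquad B(\alpha)=f(\alpha)f(\bar\alpha^b),\qquad(-B)(\alpha)=f(\bar\alpha)f(\alpha^b),$$
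and they are homometric.

The map $\alpha\mapsto\alpha^b$ permutes $\Omega$, so $A$ has no zero there. If a unit $u$ takes $A$ to a set congruent to $B$, there is therefore an integer $k$ such that
$$u(\alpha)=\alpha^k\,\frac{f(\bar\alpha^b)}{f(\alpha^b)}\ \text{ on }\Omega,\qquad\text{or}\qquad u(\alpha)=\alpha^k\,\frac{f(\bar\alpha)}{f(\alpha)}\ \text{ on }\Omega.$$
In both cases $\den(u)f(\bar\alpha)/f(\alpha)$ is an algebraic integer for every $\alpha\in\Omega$. By Prop.~\ref{key} and \eqref{large},
$$\log\den(u)^\sharp\ge\frac n4\log n-O(n),$$
which is the required bound. It exceeds 0 for large $n$, so $A$ itself is not congruent to $B$.

\section*{Acknowledgements}

The question comes from a remark in the introduction of \cite{Amiot}. The arguments of Dobrowolski and of Konyagin are credited where they are used. Lemma~\ref{gcd} plays the role of the large prime estimate in the sieve of Ekedahl and Poonen \cite{Poonen}. The idea of detecting congruences between many points of the plane through one interpolation determinant is borrowed from the two-dimensional larger sieve of Helfgott and Venkatesh \cite{HV}.

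\end{document}
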